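# Taking a LoRA Sum Apart: Head Profiles, Arbitrary Masks, and Linear Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapters trained on different backbones can be added and distributed as one low-rank adaptation (LoRA) update. Inner-product tests find a contribution in this sum when its weights have been registered. We ask whether the sum alone gives the contribution away. Our idea is to locate an adapter by how its column space is divided among attention heads. We consider one randomly oriented adapter with a generic division, added to an arbitrary independent update, called the mask. For heads of width $d$ and total rank $N\le cd$, a polynomial-time algorithm lists the adapter's column space with error $O(\sqrt{N/d})$. For adapters of rank $r$, the list has about $N/r$ entries. The algorithm needs three heads when $r\ge2$ and four when $r=1$. Lower bounds show that both head counts and the linear scale of $N$ are optimal.

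## 1. Introduction

A shared LoRA [1] update may combine the work of several owners. An auditor may want to list its contributions without the owners' help. An owner may instead hope that the other contributions conceal theirs.

Watanabe, Kera, and Kawamoto [2] showed that a sum of adapters from different backbones can serve all of those backbones. Kawamoto, Watanabe, and Kera [3] derived the near-orthogonality of the summands from random orientations of attention heads. They also detect a summand through its inner product with a registered copy. Near-orthogonality alone cannot reveal an unregistered summand, because a matrix has many orthogonal decompositions. This leaves a natural question: can an adapter be extracted from the sum with no reference, and how much must be added to hide it?

The key observation is that the orientations in [3] act inside heads. They preserve the share of an adapter that lies in each head, and they make its interaction with other updates isotropic. The shares therefore give the adapter an address. Ordinary perturbation theory cannot resolve this address when $N$ is proportional to $d$, since the interaction has constant size while other addresses can be polynomially close. We resolve it by repeated magnification. Each step discards enough of the mask that the remaining interaction shrinks faster than the magnification grows.

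Our contributions are:

- A polynomial-time extraction theorem for every fixed adapter rank, valid against arbitrary masks of linear rank.
- A converse that determines the number of heads required and the order of the number of separable contributors.

## 2. Related Work

**Adapter provenance.** The detectors of [3] require registered weights or reference runs. Che et al. [4] recover an adapter from a model's log-probabilities. Kariyappa et al. [5] use independent component analysis (ICA) to recover inputs from aggregated gradients. We observe only one summed weight matrix.

**Source separation.** Pham and Cardoso [6] separate sources whose variances change between blocks of samples; Bachoc et al. [7] give large-sample theory. Heads play the role of blocks here. For ordinary ICA, Auddy and Yuan [8] obtain linear sample complexity, with a nearly quadratic barrier for low-degree algorithms. Closest to our setting, Bi et al. [9] study how variance changes across environments lower the sample complexity from quadratic to linear, for independent observations. Rank-one Gaussian contributors essentially form such a model, and we claim no novelty for the rank-one cases of our lower bound.

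Joint block diagonalization [10, 11] handles higher ranks when the noise is small relative to the separation between blocks. Our upper bound needs neither such a separation nor independent rows, and the mask need not consist of sources at all. To our knowledge, no earlier guarantee reaches linear rank under these conditions. Barak, Kelner, and Steurer [12] study arbitrary background subspaces for a different target, a sparse vector.

**Multiscale methods.** Recursive splitting of eigenspaces appears in [13, 14]. Our analysis borrows resonance counting from localization theory [15, 16], and smooth cutoffs with rescaling from spectral renormalization [17]. The lower bound differentiates along a symmetry, as in Wahl [18] and the Mermin–Wagner argument [19].

## 3. Geometry of a Shared Sum

We describe the address of an adapter, construct the algorithm, and state its guarantee.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Fix one query or value module with $H$ heads of width $d$. The matrix $\Pi_h$ projects $\mathbb R^{Hd}$ onto the coordinates of head $h$. The values $H$ and $r$ are fixed as $d$ grows.

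### 3.1 Head profiles

We observe

$$\Delta_S=\Delta+M,\qquad \Delta=UA,\qquad U^\top U=I_r .$$

Here $\Delta$ is the *target*, of rank $r$. The *mask* $M$ is everything else, and $\operatorname{rank}M+r\le N$.

In the orientation model of [3], each head block of the target is a signed permutation $R_h$ applied to a reference block. Polar decomposition writes the corresponding block of $U$ as

$$U_h=R_h\Phi_hW_h^{1/2},\qquad \Phi_h^\top\Phi_h=I_r,\qquad W_h=U^\top\Pi_hU .$$

We call $W=(W_1,\dots,W_H)$ the *head profile*. It belongs to the convex set $\mathcal W$ of positive semidefinite tuples with sum $I_r$. For $r=1$, it lists the fractions of the module's update energy in each head.

**Assumptions.**

*(A1) Random orientation.* The $R_h$ are uniform signed permutations, independent of the reference update and of $M$.

*(A2) Generic profile.* Given $M$ and the frames $\Phi_h$, the profile has Lebesgue density at most $b$ on $\mathcal W$.

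*(A3) Distinct input directions.* The row spaces of $\Delta$ and $M$ meet only at zero.

Assumption (A1) holds in the model of [3] whenever $M$ is built from other backbones' adapters. The other two assumptions are additional. The frames and all nonzero singular values are unrestricted.

### 3.2 Recursive magnification

Let $P$ project onto the column space of $\Delta_S$, and put $Y_h=P\Pi_hP$. We use three matrix polynomials:

$$(p_1,p_2,p_3)(Y)=\begin{cases}(Y_1,Y_2,Y_2^2),&r\ge2,\\ (Y_1,Y_2,Y_3),&r=1.\end{cases}$$

The algorithm has small parameters $\gamma,\delta$ and $\ell_0<\gamma$, with $1/\ell_0$ an integer. Set $\delta_k=2^{-k}\delta$ and $L_0=1$. For $k\ge1$, set $\ell_k=2^{-k^2}$ and $L_k=L_{k-1}/\ell_k$.

Fix a smooth nondecreasing function $s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth, compactly supported $\psi$ with $\psi(x)=x$ on $[0,3]$. At level $k$, define cutoffs for an interval $\mathcal I$ of length $\ell_k$ and for $q=1,2,3$:

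$$\chi_{\mathcal I}(x)=s\!\left(\frac{2\operatorname{dist}(x,\mathbb R\setminus \mathcal I)}{\delta_k\ell_k}\right),\qquad f_q(x)=s\!\left(q+1-\frac{|1-x|}{\delta_k}\right).$$

The algorithm builds a tree. Each node has symmetric matrices $\Theta,\Psi_1,\Psi_2,\Psi_3$, from which it forms

$$F^-=f_1(\Theta),\quad F=f_2(\Theta),\quad F^+=f_3(\Theta),\quad T_j=F\Psi_jF. \tag{1}$$

The filters are nested: $FF^-=F^-$ and $F^+F=F$.

1. **Start.** Divide $[0,1]$ into intervals $\mathcal I$ of length $\ell_0$. Each gives a level-zero node with $\Theta=\chi_{\mathcal I}(Y_1)$ and $\Psi_j=I+p_j(Y)$.
2. **Magnify.** For a node at level $k-1$, divide $[1,2]^3$ into cubes $\prod_j\mathcal I_j$, where $\mathcal I_j=[z_j,z_j+\ell_k]$. With $\chi_j=\chi_{\mathcal I_j}(T_j)$, each cube gives a child
$$\Theta'=\chi_1\chi_2\chi_3\chi_2\chi_1,\qquad \Psi_j'=\psi\big(I+(T_j-z_jI)/\ell_k\big). \tag{2}$$
3. **Stop.** At the first level with $L_k\ge d$, take a unit vector from the range of each $F$ of rank one. Call these the *leaf vectors*.
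4. **Group.** Join two leaf vectors $x,x'$ when $|x^\top\Pi_2x'|>\gamma/2$. For each connected component of size $r$, output the projector onto its span.

Nodes with $F=0$ need not be expanded. We count exact eigendecompositions and evaluations of the cutoffs as elementary operations.

### 3.3 Extracting one adapter

**Theorem 1 (Extraction under an arbitrary mask).** *Suppose that*

$$r\ge2,\ H\ge3,\qquad\text{or}\qquad r=1,\ H\ge4. \tag{3}$$

*For every $\eta\in(0,1)$, there are parameters $\gamma,\delta,\ell_0$ and constants $c,C>0$, depending only on $r,H,b,\eta$, with the following properties. The algorithm takes polynomial time and returns at most $(1+\eta)N/r$ projectors. If (A1)–(A3) hold and $N\le cd$, then with probability at least $1-\eta$ one output $\widehat P$ satisfies*

$$\|\widehat P-UU^\top\|_F\le C\sqrt{N/d},\qquad 
\|\widehat P\Delta_S-\Delta\|_F\le C\sqrt{N/d}\,\big(\|\Delta\|+\|M\|\big). \tag{4}$$

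*Proof sketch.* Compare the tree with the tree built from $M$ alone. At level $k$, the mask's dimensions are spread over about $L_k^3$ nodes. A typical node thus couples to the target with strength $\sqrt{N/(dL_k^3)}$. Magnification multiplies this by about $L_k$, which leaves $L_k^{-1/2}\sqrt{N/d}$. Nested filters prevent the errors of earlier levels from being magnified too. Those errors do shift the target's address, but the shifted address still has bounded density. The target therefore passes through typical nodes until no mask remains. Supplementary Secs. A.1–A.6 give the full proof. ∎

The first bound in (4) does not depend on the size of $M$. Amplifying a low-rank mask therefore does nothing to conceal the column space of the target.

## 4. Applications

### 4.1 Separating all contributors

Let $\Delta_S=\sum_{i=1}^K\Delta_i$, with $\Delta_i=U_iA_i$ of rank $r$. Call the sum *admissible* if each $\Delta_i$ satisfies (A1)–(A3) with the other contributors as its mask. For $K$ estimated projectors of rank $r$, define

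$$\mathcal E=\min_{\sigma}\frac1K\sum_{i=1}^K\|\widehat P_{\sigma(i)}-U_iU_i^\top\|_F^2 ,$$

where $\sigma$ ranges over permutations.

**Corollary 2.** *Under (3), for every $\eta\in(0,1)$ there is a polynomial-time estimator with $\mathbb E[\mathcal E]\le4r\eta+CK/d$ on all admissible sums, where $C=C(r,H,b,\eta)$. In particular, $K=o(d)$ contributors can be separated with vanishing error.*

### 4.2 When a sum hides its contributors

**Theorem 3 (Converse).** *Fix $r\ge1$ and $H\ge2$. There are $b,c>0$ such that, for large $d$ and $2\le K\le cd$, some admissible sum forces every estimator to have*

$$\mathbb E[\mathcal E]\ge c\min\{1,K/K_*\}. \tag{5}$$

*The scale $K_*$ is:*

| | $H=2$ | $H=3$ | $H\ge4$ |
|---|---|---|---|
| $r=1$ | $\sqrt d$ | $d/\log d$ | $d$ |
| $r\ge2$ | $1$ | $d$ | $d$ |

Supplementary Sec. A.7 gives the proof. The entries equal to $d$ are exactly the cases (3), so the condition $K=o(d)$ in Corollary 2 is sharp. In the other cases, some sequence $K=o(d)$ has error bounded away from zero. No algorithm can then satisfy the conclusion of Theorem 1.

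**Scope.** The results concern one uncompressed module. They do not match contributors across modules or cover the truncated SVD used in [3]. Two adapters from one backbone share an orientation and fall outside (A1). Contributors that share a frozen right factor $A$ violate (A3), and their sum is itself a rank-$r$ adapter. The constants are large, so we make no numerical claim at $d=64$ and report no experiments.

## 5. Conclusion

Random head orientations make adapters nearly orthogonal, and they also make generic adapters recoverable from their sum. With three heads, or four at rank one, no independent mask of rank $o(d)$ with distinct input directions conceals an adapter's column space. A mask of linear rank can force a constant error. Summation alone should therefore not be treated as protection for the contributors' weights.

## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

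[2] K. Watanabe, H. Kera, K. Kawamoto. LoRA superposition across pretrained models. arXiv:2610.30691.

[3] K. Kawamoto, K. Watanabe, H. Kera. Backbone-specific LoRA geometry: Orthogonality, superposition, and provenance. arXiv:2611.27201.

[4] X. Che, X. Niu, H. Zhang, D. Xu. Recovering LoRA adapter weights from log-probabilities. arXiv:2612.00549.

[5] S. Kariyappa et al. Cocktail party attack: Breaking aggregation-based privacy in federated learning using independent component analysis. ICML, 2023.

[6] D.-T. Pham, J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. IEEE Trans. Signal Process. 49, 2001.

[7] F. Bachoc, C. Muehlmann, K. Nordhausen, J. Virta. Large-sample properties of non-stationary source separation for Gaussian signals. arXiv:2209.10176.

[8] A. Auddy, M. Yuan. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156.

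[9] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V. D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.

[10] T. Maehara, K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. SIAM J. Matrix Anal. Appl. 32, 2011.

[11] Y. Cai, P. Li. Identification of matrix joint block diagonalization. arXiv:2011.01111.

[12] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC, 2014.

[13] S. Vempala, Y. Xiao. Max vs min: Tensor decomposition and ICA with nearly linear sample complexity. COLT, 2015.

[14] E. Evert, M. Vandecappelle, L. De Lathauwer. A recursive eigenspace computation for the canonical polyadic decomposition. SIAM J. Matrix Anal. Appl. 43, 2022.

[15] F. Wegner. Bounds on the density of states in disordered systems. Z. Phys. B 44, 1981.

[16] J. Fröhlich, T. Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. Comm. Math. Phys. 88, 1983.

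[17] V. Bach, T. Chen, J. Fröhlich, I. M. Sigal. Smooth Feshbach map and operator-theoretic renormalization group methods. J. Funct. Anal. 203, 2003.

[18] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. Ann. Inst. H. Poincaré Probab. Statist. 58, 2022.

[19] N. D. Mermin, H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. Phys. Rev. Lett. 17, 1966.

---

# Supplementary Material

## A. Proofs

Put $\varepsilon=\sqrt{N/d}$. We choose parameters in this order: $\gamma$ and $\ell_0$, then $\delta\le1/16$, then a large number $t$, and finally the bound $c$ on $\varepsilon^2$. In Secs. A.1–A.6, constants $C$ may depend on choices up to $\delta$, but not on $t,k,d,N$, or $M$. Matrix errors $O(\cdot)$ are in Frobenius norm.

### A.1 Size of the tree

**Lemma 1.** *At each level, $\sum\operatorname{rank}F^+\le\operatorname{rank}P/(1-8\delta)$. Distinct leaf vectors satisfy $|x^\top x'|\le4\sqrt\delta$.*

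*Proof.* The cutoffs $\chi_{\mathcal I}$ at one level sum to at most one and vanish at zero. Sum (2) over $\mathcal I_3$, then $\mathcal I_2$, then $\mathcal I_1$. The children's matrices $\Theta'\succeq0$ sum to at most the projector onto $\operatorname{ran}T_1\subseteq\operatorname{ran}F$. At level zero, they sum to at most $P$. In particular, the ranges of $F$ decrease along each branch.

At level $k$, we have $(1-4\delta_k)\operatorname{rank}F^+\le\operatorname{tr}\Theta$. The first claim follows from $\prod_k(1-4\delta_k)\ge1-8\delta$.

For the second, let $\Theta$ belong to the first node on the branch of $x$ that is not on the branch of $x'$. Then $x^\top(I-\Theta)x\le3\delta$ and $x'^\top\Theta x'\le3\delta$. Cauchy–Schwarz for $\Theta$ and $I-\Theta$ gives $|x^\top x'|\le2\sqrt{3\delta}$. ∎

For small $\delta$, this gives the list size in Theorem 1, and any $r$ leaf vectors are linearly independent. Since $L_k\ge2^{k^3/3}$, the depth is $O((\log d)^{1/3})$. Each node has $d^{o(1)}$ children, and each level has at most $2N$ nodes with $F\ne0$. The running time is therefore polynomial.

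### A.2 Coordinates for the target

Call $W$ *regular* if every $W_h$ is positive definite, $W_1$ has simple spectrum, and its unit eigenvectors satisfy $v_a^\top W_2v_{a'}\ne0$ for $a\ne a'$. Under (3), regular profiles form an open set of full measure.

For each $a$, the map

$$W\longmapsto w=\big(v_a^\top p_j(W)v_a\big)_{j=1}^3\in[0,1]^3$$

is a submersion on this set. This is immediate for $r=1$ and $H\ge4$. For $r\ge2$, we can vary $W_1$ and $W_2$ freely and compensate in $W_H$. A scalar shift of $W_1$ changes only $w_1$. A variation $X$ of $W_2$ changes $(w_2,w_3)$ by $(v_a^\top Xv_a,\,2v_a^\top XW_2v_a)$. These functionals are independent because $W_2v_a$ is not parallel to $v_a$.

Choose a compact set of regular profiles whose complement has measure at most $\eta/(3b)$. For each $a$, cover it by finitely many closed coordinate boxes $(w,\omega)$, with $w$ ranging over a cube. Take each chart to be smooth on a slightly larger closed box. Choose $\gamma\in(0,1)$ below all eigenvalue gaps of $W_1$ and all $|v_a^\top W_2v_{a'}|$, $a\neq a'$, on the larger boxes.

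Until Sec. A.6, fix $a$, a chart, $\omega$, and $M$. Write $v=v_a$. The remaining variables are $w$ and the isometry

$$\Xi=\operatorname{diag}(R_1\Phi_1,\dots,R_H\Phi_H).$$

The matrix $U$ is $\Xi$ times the isometry obtained by stacking the $W_h^{1/2}$. Averaging over signs and permutations gives

$$\mathbb E[\Xi\Xi^\top]=(r/d)I. \tag{S1}$$

Let $P^\circ$ project onto $\mathcal V=\operatorname{ran}M$. A superscript $\circ$ marks any matrix computed from $P^\circ$ in place of $P$. These matrices preserve $\mathcal V$ and depend on neither $\Xi$ nor $w$.

Put $\beta=\|P^\circ\Xi\|_F$, so that $\mathbb E[\beta^2]\le r\varepsilon^2$. When $\beta\le1/2$, define

$$\widetilde U=(I-P^\circ)U\big(U^\top(I-P^\circ)U\big)^{-1/2},\qquad u=\widetilde Uv .$$

Assumption (A3) gives $\operatorname{ran}\Delta_S=\mathcal V+\operatorname{ran}U$, and hence $P=P^\circ+\widetilde U\widetilde U^\top$. Since $\widetilde U=U+O(\beta)$ and $\|P^\circ\Pi_hU\|_F\le\beta$,

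$$Y_h=Y_h^\circ+\widetilde UW_h\widetilde U^\top+O(\beta). \tag{S2}$$

The first two $w$-derivatives of $\widetilde U$, $u$, and $Y_h$ have Frobenius norm at most $C$.

### A.3 Coupling to the mask

Let $\nu$ be a node at level $k$, and let $F_0^-,\dots,F_k^-$ be the inner filters along its branch. Let $Q_\nu$ project onto $\operatorname{ran}F^{+\circ}$, and put $N_\nu=\operatorname{rank}Q_\nu$. Lemma 1, applied to the mask's tree, gives $\sum_\nu N_\nu\le2N$ at each level. Define

$$\rho_\nu=\sup_w\max_G\|(G-G^\circ)Q_\nu\|_F,\qquad G\in\{F^+,\,F,\,T_1,\,T_2,\,T_3,\,F_0^-\cdots F_k^-\}.$$

This quantity depends on $\Xi$ but not on $w$.

**Lemma 2.** *There are numbers $\lambda_k=C/(\delta_k^2\ell_k)$ and $\Lambda_k=C\prod_{j=1}^k\lambda_j$ such that each of these matrices $G$ is $C\Lambda_k$-Lipschitz in $w$ when $\beta\le1/2$, and*

$$\mathbb E\big[\rho_\nu^2\,\mathbf 1_{\beta\le1/2}\big]\le C\Lambda_k^2N_\nu/d. \tag{S3}$$

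*Proof.* Let $[G]$ be the least number such that

$$\mathbb E\Big[\mathbf 1_{\beta\le1/2}\sup_w\|(G-G^\circ)B\|_F^2\Big]\le[G]^2\,\|B\|_F^2/d$$

for all deterministic complex matrices $B$ with columns in the complexification of $\mathcal V$. For such $B$,

$$\|(Y_h-Y_h^\circ)B\|_F=\|\widetilde U^\top\Pi_hB\|_F\le2\|\Xi^\top(I-P^\circ)\Pi_hB\|_F .$$

Thus $[Y_h]\le2\sqrt r$ by (S1). Now use the identities

$$G_1G_2-G_1^\circ G_2^\circ=G_1(G_2-G_2^\circ)+(G_1-G_1^\circ)G_2^\circ,$$

$$e^{i\xi G}-e^{i\xi G^\circ}=i\int_0^\xi e^{i(\xi-\tau)G}(G-G^\circ)e^{i\tau G^\circ}\,d\tau .$$

Every factor to the right of a difference is deterministic and preserves the complexification of $\mathcal V$, so it can be absorbed into $B$. Minkowski's inequality gives

$$[G_1G_2]\le c_1[G_2]+c_2[G_1],\qquad [\phi(G)]\le[G]\int|\xi\widehat\phi(\xi)|\,d\xi. \tag{S4}$$

Here $c_i$ bounds $\|G_i\|$ and $\|G_i^\circ\|$. In the second rule, $G$ is symmetric and $\phi(x)=\int\widehat\phi(\xi)e^{i\xi x}d\xi$. The same identities give the same rules for Lipschitz constants in Frobenius norm.

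The derivative of each cutoff is a sum of two rescaled fixed bumps. The integral in (S4) is therefore at most $C/(\delta_k\ell_k)$ for $\chi_{\mathcal I}$ and $C/\delta_k$ for $f_q$. The factors in the products in (1)–(2) have bounded operator norm. One magnification therefore multiplies either kind of constant by at most $\lambda_k$, which we may take to be at least $2$. The product of inner filters costs $\sum_{j\le k}\Lambda_j\le2\Lambda_k$. Taking $B=Q_\nu$ proves (S3). ∎

The scales were chosen so that

$$\lambda_{k+1},\ \ \delta_{k+1}^{-1},\ \ \Lambda_{k+1}/L_{k+1}\ \le e^{C(k+1)^2},\qquad 
\sum_{k\ge0}e^{C'(k+1)^2}L_k^{-1/4}<\infty\ \text{ for every }C'. \tag{S5}$$

### A.4 Resetting the error

At node $\nu$, define the filtered target, its direction, and its address:

$$y=F_k^-\cdots F_0^-u,\qquad x=y/\|y\|,\qquad \zeta=(x^\top T_jx)_{j=1}^3 .$$

Nesting gives $Fx=F^+x=x$. The next lemma turns an approximation of constant accuracy into one of accuracy $\rho_\nu$.

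**Lemma 3.** *Suppose that $\|y\|\ge1/2$ and that $J=F^+-F^{+\circ}-xx^\top$ has $\|J\|\le1/2$. Then $\|Q_\nu x\|\le2\rho_\nu$, and*

$$G=G^\circ+(x^\top Gx)\,xx^\top+O(\rho_\nu)\qquad\text{for }G\in\{F,T_1,T_2,T_3\}. \tag{S6}$$

*Proof.* Write $Q=Q_\nu$ and $\rho=\rho_\nu$. Since $u\perp\mathcal V$, we have $F_0^{-\circ}u=0$. The last matrix in the definition of $\rho$ therefore gives $\|Qy\|\le\rho$.

Put $D=G-G^\circ$. The identities $F^+G=G$ and $F^{+\circ}G^\circ=G^\circ$ give

$$D=(xx^\top+J)D+F^{+\circ}D+(F^+-F^{+\circ})G^\circ .$$

The last two terms are $O(\rho)$, because $F^{+\circ}=F^{+\circ}Q$, $G^\circ=QG^\circ$, and $D$ is symmetric. Hence $(I-J)D=xx^\top D+O(\rho)$.

Also $Jx=-F^{+\circ}x=O(\rho)$, so $(I-J)^{-1}x=x+O(\rho)$. Since $\|D\|\le C$, we obtain $D=xx^\top D+O(\rho)$. Symmetry then gives $D=xx^\top Dxx^\top+O(\rho)$. Finally, $x^\top G^\circ x=O(\rho)$. ∎

### A.5 Following the target

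Fix $\Xi$ with $\beta\le t\varepsilon$. Call a level-$k$ node *quiet* if $\rho_\nu\le t\varepsilon L_k^{-1/4}$. The *core* of a level-$k$ interval or cube consists of its points at distance at least $\delta_k\ell_k$ from its boundary.

We define the set $\mathcal A_\nu$ of parameters that reach $\nu$. At level zero, $w\in\mathcal A_\nu$ if $w_1$ lies in the core of the node's interval. For a child $\nu'$ of $\nu$, we put $w\in\mathcal A_{\nu'}$ if $w\in\mathcal A_\nu$, the node $\nu$ is quiet, and $\zeta_\nu(w)$ lies in the core of the child's cube.

**Lemma 4.** *If $t\varepsilon$ is small enough, the following hold at every level-$k$ node, for all $w,\bar w\in\mathcal A_\nu$:*

*(a) $\|y-u\|\le Ct\varepsilon$, and the hypotheses of Lemma 3 hold;*

*(b) $\zeta(w)\in[1,2]^3$;*

*(c) $\|\zeta(w)-\zeta(\bar w)\|\ge\frac12L_k\|w-\bar w\|$.*

*Proof.* **Level zero.** The interval contains exactly one eigenvalue of $W_1$, since $\ell_0<\gamma$. By (S2) and the Lipschitz rules,

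$$F^\pm=F^{\pm\circ}+uu^\top+O(\beta).$$

This gives (a). Since $Fx=x$, we have $\zeta_j=1+x^\top p_j(Y)x$. This gives (b), and it shows that $g(w)=\zeta(w)-(1,1,1)-w$ is $O(\beta)$.

The bound on $g$ holds on a neighborhood of $\mathcal A_\nu$ of fixed radius, because the chart extends beyond its box and $\chi_{\mathcal I}$ equals one beyond the core. On this neighborhood, the second derivatives of $g$ are at most $C$, by applying the integral identity in Lemma 2 twice. Taylor's formula with step $\sqrt\beta$ gives $\|\nabla g\|\le C\sqrt\beta$ on the convex set $\mathcal A_\nu$. Thus

$$\|\zeta(w)-\zeta(\bar w)-(w-\bar w)\|\le C\sqrt{t\varepsilon}\,\|w-\bar w\|. \tag{S7}$$

**Induction for (a).** Let $\nu$ be quiet and let $w\in\mathcal A_{\nu'}$. Primes denote quantities at the child. Write $\rho=\rho_\nu$, $\lambda=\lambda_{k+1}$, and $\ell=\ell_{k+1}$.

Let $\tilde x$ be the normalization of $(I-Q_\nu)x$. Lemma 3 gives $\tilde x=x+O(\rho)$ and

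$$T_j=T_j^\circ+\zeta_j\tilde x\tilde x^\top+O(\rho),\qquad T_j^\circ\tilde x=0. \tag{S8}$$

The address $\zeta$ lies in the core of the child's cube. Without the error term in (S8), the child's filters would therefore equal their mask versions plus $\tilde x\tilde x^\top$. The Lipschitz rules give

$$(F^\pm)'=(F^{\pm\circ})'+\tilde x\tilde x^\top+O(\lambda\rho).$$

Consequently $\|y'-y\|$, $\|x'-x\|$, and $\|J'\|$ are at most $C\lambda\rho$. By quietness and (S5), these bounds sum to at most $Ct\varepsilon$ along a branch. This proves (a).

**Induction for (b) and (c).** Fix $j$. Put $S=I+(T_j-z_jI)/\ell$ and

$$\alpha=x^\top Sx=1+(\zeta_j-z_j)/\ell\ \in[1+\delta_{k+1},\,2-\delta_{k+1}].$$

Fix a smooth $\phi$ that equals zero on $[1,2]$ and one outside $[0,3]$. Since $\zeta_j'=x'^\top\psi(S)x'$, we have the exact identity

$$\zeta_j'-\alpha=\big\langle x'-x,\ (\psi(S)-\alpha I)(x'+x)\big\rangle+\big\langle(\psi(S)-S)x,\ \phi(S)x\big\rangle. \tag{S9}$$

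Equation (S8) gives $\|(S-\alpha I)x\|\le C\rho/\ell$. Also $\psi(\alpha)=\alpha$ and $\phi(\alpha)=0$. By the spectral theorem and the bound on $x'-x$, all four vectors in (S9) have norm at most $C\lambda\rho$. Thus $|\zeta_j'-\alpha|\le C(\lambda\rho)^2\le\delta_{k+1}$, which proves (b).

Now compare $w,\bar w\in\mathcal A_{\nu'}$. At both points, $\|y\|,\|y'\|\ge1/2$ and $\|S\|\le C/\ell$. Lemma 2 shows that each of the four vectors changes by at most $C\Lambda_{k+1}\|w-\bar w\|$. Each is also $O(\lambda\rho)$ at both points. Subtracting the two instances of (S9) gives

$$\left\|\frac{\zeta'(w)-\zeta'(\bar w)}{L_{k+1}}-\frac{\zeta(w)-\zeta(\bar w)}{L_k}\right\|\le C\lambda\rho\,\frac{\Lambda_{k+1}}{L_{k+1}}\,\|w-\bar w\| .$$

By (S5), these coefficients sum to at most $Ct\varepsilon$ along a branch. Together with (S7), this proves (c). ∎

### A.6 Proof of Theorem 1 and Corollary 2

By Lemma 4(c), the inverse of $\zeta$ on $\mathcal A_\nu$ is $2/L_k$-Lipschitz. For every Borel set $\mathcal B\subseteq[1,2]^3$,

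$$\operatorname{vol}\{w\in\mathcal A_\nu:\zeta(w)\in\mathcal B\}\le8L_k^{-3}\operatorname{vol}\mathcal B. \tag{S10}$$

In particular, $\operatorname{vol}\mathcal A_\nu\le8L_k^{-3}$. This holds whether or not $\nu$ itself is quiet.

Call $w$ *successful* if it reaches a last-level node with $N_\nu=0$. On the event $\beta\le t\varepsilon$, there are three ways to fail.

*An address misses the cores.* At level zero, this costs volume at most $2\delta$. Level $k$ has $L_k^3/\ell_0$ nodes, and the cores of a node's children omit volume at most $6\delta_{k+1}$. By (S10), the total loss is at most $2\delta+48\delta/\ell_0$.

*The parameter reaches a node that is not quiet.* By Markov's inequality, (S3), and (S5), the expected volume lost is at most

$$\sum_k8L_k^{-3}\sum_{\nu\text{ at level }k}\frac{C\Lambda_k^2N_\nu/d}{t^2\varepsilon^2L_k^{-1/2}}
\le\frac C{t^2}\sum_k\Big(\frac{\Lambda_k}{L_k}\Big)^2L_k^{-1/2}\le\frac C{t^2}.$$

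*The last node has $N_\nu\ge1$.* There are at most $2N$ such nodes, so the loss is at most $16N/d^3$.

Now integrate over $\omega$, and sum over the finitely many charts and the $r$ eigenvectors. By (A1)–(A2), the density of $W$ given $(M,\Xi)$ is at most $b$. Also $\mathbb P(\beta>t\varepsilon)\le r/t^2$. Choose $\delta$ small, then $t$ large, then $c$ small. With probability at least $1-\eta$, we have $\beta\le t\varepsilon$ and all $r$ eigenvectors are successful.

At the last node of a successful branch, $Q_\nu=0$, so $\rho_\nu=0$ and $F^\circ=0$. Equation (S6) gives $F=xx^\top$ exactly. Up to signs, the algorithm thus finds leaf vectors

$$x_a=Uv_a+O(t\varepsilon),\qquad a=1,\dots,r.$$

By (S2), $Y_2x_a=UW_2v_a+O(t\varepsilon)$. Hence $|x_{a'}^\top\Pi_2x_a|\ge\gamma-Ct\varepsilon$ for $a\ne a'$. For any other leaf vector $x'$, Lemma 1 gives $\|U^\top x'\|\le4\sqrt{r\delta}+Ct\varepsilon$. Therefore

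$$|x'^\top\Pi_2x_a|=|x'^\top Y_2x_a|\le4\sqrt{r\delta}+Ct\varepsilon .$$

We may require $4\sqrt{r\delta}\le\gamma/4$ when choosing $\delta$. For small $c$, the vectors $x_1,\dots,x_r$ then form one connected component. Its projector satisfies the first bound in (4). The second follows from

$$\widehat P\Delta_S-\Delta=(\widehat P-UU^\top)\Delta_S+UU^\top M,\qquad\|U^\top M\|_F\le\beta\|M\| .$$

This proves Theorem 1. ∎

For Corollary 2, we may assume $Kr\le cd$, since $\mathcal E\le2r$. Apply the theorem to each contributor with $N=Kr$. A successful contributor has $\beta\le t\varepsilon$, so its column space is nearly orthogonal to all the others. Distinct successful contributors therefore match distinct outputs.

Pad or shorten the list to length $K$. This removes at most $\eta K$ matches, and at most $\eta K$ contributors fail in expectation. Each unmatched contributor costs at most $2r$, which gives the stated bound. If $K/d\to0$, let $\eta\to0$ slowly. ∎

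### A.7 Proof of Theorem 3

Constants in this section depend only on $r$ and $H$.

**A Gaussian family.** Draw independent profiles $\Omega_i$ from a bounded density on the convex set $\{\Omega\in\mathcal W:\Omega_h\succeq I/(2H)\}$. Given these, draw independent matrices $G_i\in\mathbb R^{Hd\times r}$ with independent rows, distributed as $\mathcal N(0,\Omega_{i,h}/d)$ in head $h$. Let $[O_1\cdots O_K]$ be an independent Haar orthogonal matrix of order $Kr$. Set $\Delta_i=G_iO_i^\top$ and $U_i=G_i(G_i^\top G_i)^{-1/2}$.

Write the head blocks of $G_i$ as $X_{i,h}\Omega_{i,h}^{1/2}$. Except with probability $O(e^{-cd})$, every $X_{i,h}^\top X_{i,h}$ is within a small constant of $I$. Given such Gram matrices, the map from $\Omega_i$ to the profile of $U_i$ is $C^1$-close to the identity. That profile therefore has bounded density. By rotation invariance, the frames are Haar and independent of it. Conditioning on this event thus gives an admissible sum. It changes expected losses by $O(e^{-cd})$, which is negligible in (5), so we compute without conditioning.

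**Reduction to row spaces.** For $K\le cd$, concentration of Gaussian sample covariances puts all singular values of $[G_1\cdots G_K]$ in $[1/2,2]$, except with probability $O(e^{-cd})$. The pseudoinverse of $\Delta_S$ maps $G_i$ exactly to $O_i$. It therefore converts estimates of the column spaces into estimates of the spaces $\operatorname{ran}O_i$, increasing the loss by at most a constant factor.

Collect orthonormal bases of these estimates into a square matrix, and replace it by a nearest orthogonal matrix. This at most doubles its distance to any orthogonal matrix. It thus suffices to bound the loss of rank-$r$ projectors $\widehat Q_a$ with $\sum_a\widehat Q_a=I$, as estimates of the $O_iO_i^\top$.

**The case $r\ge2$, $H=2$.** Give $\Omega_{i,1}$ Haar eigenvectors and independent eigenvalues, uniform on $r$ disjoint closed subintervals of $[1/4,3/4]$. This law has bounded density. In its eigenbasis, $\Delta_i=\sum_{a=1}^rg_{i,a}o_{i,a}^\top$. The vectors $g_{i,a}$ are independent, with laws depending only on $a$. The $o_{i,a}$ form an independent Haar basis.

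Pair the contributors, leaving out at most one, and exchange the terms $a=1$ within each pair. This preserves both the joint law and $\Delta_S$. Each changed row projector is at squared distance at least $2$ from every original one. The two collections therefore have mutual loss at least $1$. By the triangle inequality, every estimator has expected row-space loss at least $1/4$.

**The other cases.** Take the $\Omega_i$ uniform and condition on them. Define

$$q_{a,ij}=\tfrac1r\operatorname{tr}(O_i^\top\widehat Q_aO_j),\qquad \varphi_{ij}=\sum_aq_{a,ii}\,q_{a,ij},\qquad \pi_i=\varphi_{ii}.$$

The array $(q_{a,ii})$ is doubly stochastic, and $q_{a,ij}^2\le q_{a,ii}q_{a,jj}$. For every $a$,

$$1-\pi_i\le2(1-q_{a,ii})=\tfrac1r\|\widehat Q_a-O_iO_i^\top\|_F^2 .$$

It is therefore enough to bound $\mathbb E[1-\pi_i]$ from below. Apply Bessel's inequality to $\sum_aq_{a,ii}\widehat Q_aO_i/\sqrt r$ and the orthonormal family $O_j/\sqrt r$. This gives $\sum_j\varphi_{ij}^2\le\sum_aq_{a,ii}^3\le\pi_i$, and hence

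$$\sum_{j\ne i}\varphi_{ij}^2\le1-\pi_i. \tag{S11}$$

Rotate the pairs $(O_i,O_j)$ and $(G_i,G_j)$ through a common angle, with $\dot O_i=-O_j$ and $\dot O_j=O_i$. This preserves $\Delta_S$, Haar measure, and Lebesgue measure. Along the rotation,

$$\dot\varphi_{ij}=\sum_a\big(q_{a,ii}^2-q_{a,ii}q_{a,jj}-2q_{a,ij}^2\big)\ge4\pi_i-3 .$$

The derivative of the Gaussian log density is

$$d\sum_h\operatorname{tr}\big(G_{j,h}(\Omega_{i,h}^{-1}-\Omega_{j,h}^{-1})G_{i,h}^\top\big).$$

It is a sum of independent centered terms, one per row, and has variance at most $Cd\|\Omega_i-\Omega_j\|_F^2$. If $\mathbb E[\pi_i\mid\Omega]\ge7/8$, integration by parts and Cauchy–Schwarz give

$$\tfrac14\le Cd\,\|\Omega_i-\Omega_j\|_F^2\ \mathbb E[\varphi_{ij}^2\mid\Omega].$$

Sum over $j$ using (S11). Whether or not $\mathbb E[\pi_i\mid\Omega]\ge7/8$, we obtain

$$\mathbb E[1-\pi_i\mid\Omega]\ge c\min\{1,Z\},\qquad Z=\sum_{j\ne i}\min\Big\{1,\frac1{d\|\Omega_i-\Omega_j\|_F^2}\Big\}.$$

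Given $\Omega_i$, the summands are independent and lie in $[0,1]$. Each has mean at least $c/d$. For $r=1$, the profiles fill a convex body of dimension $H-1$. Integration in polar coordinates improves the mean to $c/\sqrt d$ for $H=2$ and to $c\log d/d$ for $H=3$.

The conditional mean $\mu$ of $Z$ is thus at least $cK/K_*$, and its second moment is at most $\mu+\mu^2$. By Cauchy–Schwarz,

$$\mathbb E\big[\min\{1,Z\}\mid\Omega_i\big]\ge\mathbb E\Big[\frac Z{1+Z}\,\Big|\,\Omega_i\Big]\ge\frac{\mu^2}{\mathbb E[Z+Z^2\mid\Omega_i]}\ge\frac\mu{2+\mu}.$$

This proves (5). ∎
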